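# THE LIMITS OF BIAS REDUCTION BY JACKKNIFING KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimate can be jackknifed repeatedly, each new bandwidth removing one more term of the bias. We study the smallest mean integrated squared error attainable in this way with nonrandom bandwidths. The kernel is a bounded even probability density on $\mathbb R^d$, with compact support or with regularly decaying tails and Mellin transform. For densities whose characteristic function decays like $\exp(-c|t|^a)$, the best jackknife estimate is worse than the best of all kernel estimates by a factor of exact order $(\log n)^{d\sigma}$, where $\sigma\ge0$ is an explicit index of the kernel. Among kernels with a power expansion at the origin, only the normal makes this factor tend to one. The jackknife is within a constant factor of the best kernel with radially decreasing Fourier transform, for every square integrable density and every $n$, if and only if $\sigma=0$. For the uniform and Epanechnikov kernels the constant is also free of the dimension.

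Keywords and Phrases: generalized jackknife, higher order kernels, mean integrated squared error, characterization of the normal law.

## 1. Introduction

The generalized jackknife of Schucany, Gray and Owen (1971) cancels leading bias terms by combining several estimates. Schucany and Sommers (1977) applied it to kernel density estimates. Rustagi and Dynin obtained the combination from pseudovalues and considered the best ratio of its two bandwidths, which they found to depend on the kernel. With $m$ bandwidths the construction gives a kernel of order $2m$. Kernels of fixed order arising in this way are treated by Jones and Foster (1993) and, for equally spaced bandwidths, by Mynbaev and Martins-Filho (2010). The steps have a cost in variance. The underlying question is whether jackknifing an ordinary kernel can take the place of an ideal kernel.

Ideal kernels are well understood. Watson and Leadbetter (1963) found the best kernel for a given density, and Davis (1977) showed that the sinc kernel is asymptotically as good for very smooth densities. Less is known about jackknives of growing order. For the normal kernel, coalescing bandwidths give the kernels of Wand and Schucany (1990), which approach the sinc kernel; see Hansen (2005). Ascoli (2018) let the order of extrapolation grow and reported an error of order $n^{-1}\sqrt{\log n}$ in one dimension. We know of no earlier lower bound that separates the jackknife from the ideal kernel for all choices of the bandwidths.

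In this paper both the number and the values of the bandwidths are optimized. Under the conditions of Section 2, the outcome depends on two numbers. One is the tail exponent $p$ of the kernel. The other is an angle $\theta\le\pi/4$, which measures how far the kernel extends analytically around a ray. They enter through
$$\sigma=\frac1p-\frac{2\theta}{\pi}.$$
Section 3 solves the problem of the best bandwidth ratios up to a constant factor. Section 4 shows that the jackknife loses a factor of exact order $(\log n)^{d\sigma}$ at very smooth densities, and that it is uniformly competitive precisely when $\sigma=0$. Section 5 proves that, among kernels with a power expansion at the origin, only the normal is fully efficient. Section 6 gives bounds free of the dimension.

We consider jackknives of a single kernel, with the weights determined by the cancellation of bias terms. The bandwidths may depend on $n$ and on the true density, but not on the sample. Combinations with free weights are not covered.

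## 2. Iterated Pseudovalues

Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$ on $\mathbb R^d$ with characteristic function $\phi$. We write $\|\cdot\|$ for the $L^2$ norm, $\hat L(t)=\int e^{it\cdot x}L(x)dx$, $L_h=h^{-d}L(\cdot/h)$, and $v_d$ for the volume of the unit ball. Throughout we assume:

(i) $K$ is a bounded, even probability density on $\mathbb R^d$.

Let $Y$ have density $K$. Define the Mellin transform along rays, and its norm on the unit sphere, by
$$\tilde K(s,\omega)=\int_0^\infty K(r\omega)r^{s-1}dr,\qquad W(s)^2=\int_{|\omega|=1}|\tilde K(s,\omega)|^2d\omega .$$
For kernels of unbounded support we use two further conditions.

(ii) For some $0<p<\infty$ and all large $y$, $\ e^{-Cy^p}\le P(|Y|\ge y)\le e^{-cy^p}$.

(iii) For some $0\le\theta\le\pi/4$ and all large $|\tau|$, $\ W(d/2+i\tau)\le|\tau|^Ce^{-\theta|\tau|}$. If $\theta<\pi/4$, then also $W(d/2+i\tau)\ge|\tau|^{-C}e^{-\theta|\tau|}$ for all large $|\tau|$.

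We call $K$ *regular* if it satisfies (ii) and (iii), or if it has compact support. In the latter case we put $p=\infty$ and $\theta=0$. Set
$$\kappa=1-2\theta/\pi\in[1/2,1],\qquad \sigma=1/p+\kappa-1 .$$
The positive constants $c,C$ may change from line to line. They depend on $K$, and in asymptotic statements about a given density also on $f$. They never depend on $n$ or on the bandwidths.

| Kernel, up to normalization | $p$ | $\theta$ | $\sigma$ |
|---|---|---|---|
| compact support | $\infty$ | $0$ | $0$ |
| $\exp(-\lvert x\rvert^p)$, $p\ge2$ | $p$ | $\pi/(2p)$ | $0$ |
| $\exp(-\lvert x\rvert^p)$, $p<2$ | $p$ | $\pi/4$ | $1/p-1/2$ |
| logistic, $d=1$ | $1$ | $\pi/4$ | $1/2$ |
| mixture of normal and uniform on a ball | $2$ | $0$ | $1/2$ |

These entries follow from Stirling's formula, since $e^{-r^p}$ and $1_{r\le1}$ have Mellin transforms $\Gamma(s/p)/p$ and $1/s$. For the logistic kernel, rotate the ray of integration through $\pm\pi/4$.

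A *design* is a list $H=(h_1,\dots,h_m)$ of distinct positive bandwidths. For $m=1$ let $f_H$ be the usual kernel estimate. For $m>1$ let $H'$ omit $h_m$ and let $H''$ omit $h_1$. Define the pseudovalues
$$\gamma f_{H'}+(1-\gamma)f^{(i)}_{H''},\qquad \gamma=\frac{h_1^{-2}}{h_1^{-2}-h_m^{-2}},$$
where the superscript means that $X_i$ is left out, and let $f_H$ be their average. The case $m=2$ is the estimate of Rustagi and Dynin for a second order kernel. The recursion is Neville's rule for extrapolation to $h^2=0$. Hence $f_H(x)=n^{-1}\sum_i K_H(x-X_i)$, where
$$K_H=\sum_{j=1}^m c_jK_{h_j},\qquad c_j=\prod_{k\ne j}(1-h_j^2/h_k^2)^{-1}.$$

The estimate with kernel $L\in L^2$ has mean integrated squared error
$$M_n(L)=(2\pi)^{-d}\int\Big\{|1-\hat L|^2|\phi|^2+n^{-1}|\hat L|^2(1-|\phi|^2)\Big\}dt. \tag{2.1}$$
We compare three quantities:

- $M_n^J$, the infimum of $M_n(K_H)$ over all $m$ and all designs;
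- $M_n^*$, the infimum of $M_n(L)$ over all $L\in L^2$;
- $M_n^\circ$, the infimum over those $L$ for which $\hat L(t)$ is a nonincreasing function of $|t|$ with values in $[0,1]$.

Since $M_n$ is continuous on $L^2$, the first infimum also accounts for all $L^2$ limits of jackknife kernels. Pointwise minimization in (2.1) gives the formula of Watson and Leadbetter,
$$M_n^*=(2\pi)^{-d}\int\frac{|\phi|^2(1-|\phi|^2)}{1+(n-1)|\phi|^2}\,dt. \tag{2.2}$$
The sinc kernel $\hat L=1_{|t|\le B}$ has error at most
$$A_n(B)=(2\pi)^{-d}\Big\{\int_{|t|>B}|\phi|^2dt+v_dB^d/n\Big\}.$$

**Lemma 2.1.** For all $d$, $f$, $n$ and $L$,
$$\|f\|^2\le5nM_n^*,\qquad \|L\|^2\le(n+2)M_n(L)+2\|f\|^2\le13nM_n(L),\qquad \inf_BA_n(B)\le12M_n^\circ .$$

*Proof:* By (2.2), $nM_n^*\ge\|f\|^2-\|f*f\|^2$. The sharp Young inequality (Beckner, 1975) gives $\|f*f\|^2\le(16/27)^{d/2}\|f\|_{4/3}^4$, and Hölder's inequality gives $\|f\|_{4/3}^4\le\|f\|^2$. This proves the first bound. The second follows from (2.1) and
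$$|\hat L|^2\le|\hat L|^2(1-|\phi|^2)+2|1-\hat L|^2|\phi|^2+2|\phi|^2 .$$

For the third, let $\hat L(t)=\ell(|t|)$ be as in the definition of $M_n^\circ$, and put $g=\ell^2/\{\ell^2+(1-\ell)^2\}$. Then $g$ is nonincreasing and tends to zero, so $g(r)=P(\mathbf B>r)$ almost everywhere for some random $\mathbf B\ge0$. Since $g\le2\ell^2$ and $1-g\le2(1-\ell)^2$, we have $EA_n(\mathbf B)\le2M_n(L)+2\|f\|^2/n\le12M_n(L)$. ∎

The weights $c_j$ alternate in sign and can be very large. We avoid working with them directly by attaching a positive random variable to each design. Let $\xi,\xi_1,\xi_2,\dots$ be standard exponential variables, independent of each other and of $Y$. Put
$$T=\sum_j\frac{\xi_j}{h_j^2},\qquad F(w)=\prod_j\Big(1+\frac w{h_j^2}\Big)^{-1},\qquad \mu(s)=\sum_jc_jh_j^{-s},$$
so that $F(w)=Ee^{-wT}$ for $w\ge0$. Let $\bar h$ be the geometric mean of the bandwidths.

**Lemma 2.2.** For every design, every $b>0$ and every integer $k\ge1$,
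$$\Gamma(1+s/2)\,\mu(s)=ET^{s/2}\qquad(\operatorname{Re}s>-2), \tag{2.3}$$
$$E\hat K_H(t/\sqrt\xi)=E\hat K(t/\sqrt T), \tag{2.4}$$
$$\int K_H(x)e^{-|x|^2/b^2}dx=P(|Y|<b\sqrt T), \tag{2.5}$$
$$ET^k\le k!(ET)^k,\qquad ET\le C\|K_H\|^{4/d}, \tag{2.6}$$
$$|1-\hat K_H(t)|\le(\bar h|t|)^{2m}E|Y|^{2m}/(2m)!. \tag{2.7}$$

*Proof:* Partial fractions give $F(w)=\sum c_j(1+w/h_j^2)^{-1}$. Thus the law of $T$ is the signed mixture of the laws of $\xi/h_j^2$ with weights $c_j$, which is the classical formula for a sum of exponentials. This gives (2.3), (2.4) and
$$\sum_jc_je^{-h_j^2u}=P(T>u),\qquad u\ge0. \tag{2.8}$$
Taking $u=|Y|^2/b^2$ and averaging gives (2.5).

The first part of (2.6) is Minkowski's inequality. With $k=2$ and the Paley–Zygmund inequality it gives $P(T>ET/2)\ge1/8$. Let $y_0$ be a median of $|Y|$ and take $b^2=2y_0^2/ET$ in (2.5). By the Cauchy–Schwarz inequality, $1/16\le\|K_H\|(\pi b^2/2)^{d/4}$, which is the second part.

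By Poisson's integral, the $m$th derivative of $\cos\sqrt x$ is a constant multiple of $\int_{-1}^1(1-u^2)^{m-1}\cos(u\sqrt x)du$. On $x\ge0$ its modulus is therefore largest at $0$, where it equals $m!/(2m)!$. Lagrange's remainder formula for the nodes $h_j^2$ now gives $|1-\sum c_j\cos(h_jz)|\le(\bar hz)^{2m}/(2m)!$ for real $z$. Put $z=t\cdot Y$ and average to obtain (2.7). ∎

## 3. Variance of the Iterated Jackknife Estimates

We have $\sum c_jh_j^{2m}=(-1)^{m-1}\bar h^{2m}$. For a smooth density the leading bias of $f_H(x)$ therefore depends on the design only through $\bar h$, while the leading variance is $f(x)\|K_H\|^2/n$. The best bandwidth ratios are those which approach
$$V_m=\inf_H\bar h^{\,d}\|K_H\|^2,$$
the infimum being over designs with $m$ bandwidths.

Two formulas are used below. The Mellin transform of $K_H$ is $\mu(d-s)\tilde K(s,\omega)$. So for regular $K$ and $b\ge d/2$, Plancherel's theorem gives
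$$\int K_H(x)^2|x|^{2b-d}dx=\frac1{2\pi}\int|\mu(d-b+i\tau)|^2\,W(b+i\tau)^2d\tau. \tag{3.1}$$
By (2.3), for an integer $k\ge1$ and $-1<\operatorname{Re}u<k$,
$$(-1)^k\int_0^\infty w^{k-u-1}F^{(k)}(w)dw=\Gamma(k-u)\Gamma(1+u)\,\mu(2u). \tag{3.2}$$
On a fixed vertical line in this strip, with $v=\operatorname{Im}u$, Stirling's formula gives
$$|\Gamma(k-u)\Gamma(1+u)|\asymp(1+|v|)^ke^{-\pi|v|}. \tag{3.3}$$
We write $\alpha=\pi\kappa=\pi-2\theta$.

**Theorem 3.1.** Let $K$ be regular. There is an integer $N$, and for each $m>N$ a design $H_m$ of $m$ bandwidths not exceeding $2m^\kappa$, such that
$$\|K_{H_m}\|\le C,\qquad |1-\hat K_{H_m}(t)|\le(Cm^\sigma|t|)^{2m}. \tag{3.4}$$
Further, $\sigma\ge0$, and if $\sigma=0$ then $\int|K_{H_m}|\le C$.

*Proof:* The design consists of the $N$ fixed bandwidths $1/2,\dots,1/(N+1)$ and $l=m-N$ others. For $1\le j\le l$ these are $j^\kappa$ if $\kappa>1/2$, and $\sqrt{m+j}$ if $\kappa=1/2$.

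Since $(E|Y|^{2m})^{1/(2m)}\le Cm^{1/p}$, the second bound in (3.4) follows from (2.7). It shows that $\hat K_{H_m}\ge3/4$ on a ball of radius $cm^{-\sigma}$, so the first bound will imply $\sigma\ge0$. It remains to bound the norms.

*The case $\theta=0$.* Take $N=1$. The design $(1,\dots,l)$ has weights of modulus $2(l!)^2/\{(l-j)!(l+j)!\}\le2$. Adjoining the bandwidth $1/2$ divides the $j$th weight by $1-4j^2$. These $l$ weights then have total modulus at most $\sum_j2/(4j^2-1)=1$. All the weights add up to one, so their total modulus is at most $3$. Both norm bounds follow from the triangle inequality.

*The case $\theta>0$.* Now $\pi/2\le\alpha<\pi$. We first show that for $w=\rho e^{\pm i\alpha}$, uniformly in $l$, the product over the $l$ nonfixed bandwidths satisfies
$$\prod|1+w/h_j^2|\ge(2+\rho)^{-C}. \tag{3.5}$$
If $\kappa=1/2$, every factor is at least one. Otherwise the logarithm of the product is $\sum_{j\le l}\psi(j/r)$, where $r=\rho^{1/(2\kappa)}$ and $\psi(x)=\log|1+e^{i\alpha}x^{-2\kappa}|$. The formula
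$$\int_0^\infty\log(1+zx^{-2\kappa})dx=\frac{\pi z^{1/(2\kappa)}}{\sin(\pi/(2\kappa))},\qquad|\arg z|<\pi,$$
shows that $\int_0^\infty\psi=0$, because $\alpha/(2\kappa)=\pi/2$. The function $\psi$ is first positive and then negative, so $\int_0^x\psi\ge0$ for all $x$. Also $\psi(x)\le\log(1+x^{-2\kappa})$ and $|\psi'(x)|\le C/\{x(1+x^{2\kappa})\}$. Comparing the sum with an integral,
$$\sum_{j\le l}\psi(j/r)\ge r\int_{1/r}^{(l+1)/r}\psi-\int_{1/r}^\infty|\psi'|\ge-r\int_0^{1/r}\psi-\int_{1/r}^\infty|\psi'|\ge-C\log(2+r).$$
This proves (3.5).

Fix an integer $k>d/4$. Each fixed bandwidth contributes a factor of at least $c(1+\rho)$ to $1/|F(w)|$. We may therefore choose $N$, depending on $k$, so that $|F(w)|\le C(1+\rho)^{-k-1}$ on the two rays. On these rays $|h_j^2+w|\ge h_j^2\sin\alpha$, and $\sum h_j^{-2}\le C$. Hence
$$|F^{(k)}(w)|\le k!\,|F(w)|\Big(\sum_j|h_j^2+w|^{-1}\Big)^k\le C(1+\rho)^{-k-1}.$$
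The rational function $F^{(k)}$ has its poles on the negative axis and is $O(|w|^{-k-1})$ at infinity. So the path in (3.2) can be rotated to whichever of the two rays makes $|w^{-iv}|=e^{-\alpha|v|}$. With (3.3) this yields
$$|\mu(s)|\le C(1+|\tau|)^{-k}e^{\theta|\tau|}\quad\text{for } s=d/2+i\tau\text{ and } s=-1/2+i\tau. \tag{3.6}$$
For $k$ large, (iii) and (3.1) with $b=d/2$ give $\|K_{H_m}\|\le C$.

Suppose also that $\sigma=0$, so that $\theta=\pi/(2p)$. For $\operatorname{Re}s=b\ge d/2$, the boundedness of $K$, the Cauchy–Schwarz inequality and (ii) give
$$W(s)\le C(1+E|Y|^{2b})^{1/2}\le C^b\,\Gamma(b/p).$$
In the same half-plane $|\Gamma(s/p)|\ge\Gamma(b/p)e^{-C|s|}$. Let $g$ have norm one on the sphere and put
$$G(s)=\frac{\int\tilde K(s,\omega)g(\omega)d\omega}{s^{D}\,\Gamma(s/p)} .$$
This function is of exponential type in $\operatorname{Re}s\ge d/2$. For $D$ large it is bounded on the boundary line, by (iii). Both bounds are uniform in $g$. The Phragmén–Lindelöf theorem (Boas, 1954, Section 6.2) gives $|G(s)|\le Ce^{C\operatorname{Re}s}$. Therefore
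$$W(d+1/2+i\tau)\le C(1+|\tau|)^Ce^{-\theta|\tau|}.$$
For $k$ large, (3.1) and (3.6) now bound $\int K_{H_m}^2(1+|x|^{d+1})dx$. The Cauchy–Schwarz inequality then bounds $\int|K_{H_m}|$. ∎

The next theorem shows that no design of bounded variance can pack its bandwidths more densely.

**Theorem 3.2.** Under (ii) and (iii) there is a constant $C_1$ such that every design with $\|K_H\|=1$ satisfies
$$F(x^{2\kappa})\ge e^{-C_1x},\qquad x\ge2. \tag{3.7}$$
Under (i) alone, (3.7) holds with $1/2$ in place of $\kappa$.

*Proof:* By (2.6), $ET\le C$. Jensen's inequality gives $F(x)\ge e^{-Cx}$ for $x\ge0$. This proves the last assertion and the case $\theta=\pi/4$.

Let $\theta<\pi/4$ and take $k=d$. Inverting (3.2) on the line $u=d/4+iv$ gives
$$(-1)^kF^{(k)}(w)=\frac1{2\pi}\int\Gamma(k-u)\Gamma(1+u)\,\mu(2u)\,w^{u-k}dv .$$
For a fixed design $\mu$ is bounded on vertical lines, so by (3.3) the formula extends to $|\arg w|<\pi$. If $|w|\ge1$ and $\delta=\alpha-|\arg w|>0$, it gives
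$$|F^{(k)}(w)|\le C\int(1+|v|)^ke^{-(2\theta+\delta)|v|}\,|\mu(d/2+2iv)|\,dv .$$
For $v$ in a bounded interval, $|\mu(d/2+2iv)|\le C$ by (2.3) and (2.6). For the remaining $v$, condition (iii) gives $e^{-2\theta|v|}\le C|v|^CW(d/2+2iv)$. The Cauchy–Schwarz inequality, (3.1) and $\|K_H\|=1$ then show that
$$|F^{(k)}(w)|\le C\delta^{-C},$$
uniformly over the designs.

Put $w=z^{2\kappa}$ with $\operatorname{Re}z\ge1$. Then $\delta=2\kappa(\pi/2-|\arg z|)\ge1/|z|$. Integrate $k$ times along the image of the segment from $1$ to $z$, using $|F^{(j)}(1)|=E(T^je^{-T})\le j!$. We obtain a constant $C_0\ge1$ with
$$|F(z^{2\kappa})|\le C_0|z|^{C_0},\qquad \operatorname{Re}z\ge1 .$$
Now $F$ has no zeros, and no poles off the negative axis. Hence
$$Q(z)=\log\big\{C_0|z|^{C_0}/|F(z^{2\kappa})|\big\}$$
is harmonic and nonnegative in $\operatorname{Re}z>1$. Also $Q(2)\le C$, by the first paragraph. Harnack's inequality for a half-plane gives $Q(x)\le(x-1)Q(2)$ for real $x\ge2$. Since $-\log F(x^{2\kappa})\le Q(x)$, the theorem follows. ∎

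**Corollary 3.3.** For a regular kernel, $V_m\asymp m^{\kappa d}$ as $m\to\infty$.

*Proof:* Theorem 3.1 gives the upper bound. For the lower bound, rescale the design so that $\|K_H\|=1$. Under (ii) and (iii), take $x=m$ in (3.7). Then $(m^{2\kappa}/\bar h^2)^m\le1/F(m^{2\kappa})\le e^{C_1m}$, so $\bar h\ge cm^\kappa$. For compact support, (2.7) gives $\hat K_H\ge3/4$ on $|t|\le cm/\bar h$, so $\bar h\ge cm$. ∎

**Remark:** Suppose that $Y=\sqrt S\,Z$ is a normal scale mixture, with $Z$ standard normal. By (2.8), $\hat K_H(t)=P(T>S|t|^2/2)$. Bon and Păltănea (1999) proved that $T$ is stochastically at least $(\xi_1+\dots+\xi_m)/\bar h^2$. Thus for these kernels and every $m$, the infimum $V_m$ is approached as all the bandwidths coalesce.

## 4. Mean Integrated Squared Error of the Jackknife Estimates

We say that $f$ has *index* $a\in(0,\infty)$ if
$$ce^{-C|t|^a}\le|\phi(t)|\le Ce^{-c|t|^a}\quad\text{for all }t,$$
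and index $a=\infty$ if $\phi$ has compact support. The normal density has index $2$ and the Cauchy density has index $1$.

**Theorem 4.1.** Let $K$ be regular, and let $n\to\infty$.

(a) For every square integrable density, $M_n^J\ge cn^{-1}(\log n)^{d\sigma}$.

(b) If $f$ has index $a\in(0,\infty]$, then
$$M_n^*\asymp\frac{(\log n)^{d/a}}n,\qquad M_n^J\asymp\frac{(\log n)^{d/a+d\sigma}}n .$$

*Proof:* We begin with the upper bounds in (b). Choose $B=C(\log n)^{1/a}$ so that the supremum and the integral of $|\phi|^2$ over $|t|>B$ are both at most $1/n$. Then $M_n^*\le A_n(B)\le CB^d/n$.

Take $m=N+1+\lceil\log n\rceil$ and $\lambda=eCm^\sigma B$, with $C$ as in (3.4). Let $L$ be the kernel of the design $H_m/\lambda$. Then
$$|1-\hat L(t)|\le n^{-2}\ \text{ for }|t|\le B,\qquad\|L\|^2\le C(m^\sigma B)^d. \tag{4.1}$$
By (2.1), $M_n(L)\le C(1+\|L\|^2)/n$, which is the required bound.

The integrand of (2.2) is at least $1/(4n)$ where $1/n\le|\phi|^2\le1/2$. This gives the lower bound for $M_n^*$ when $a<\infty$. Lemma 2.1 gives $M_n^*\ge c/n$ for every density. Since $M_n^J\ge M_n^*$, the proof is complete if $K$ has compact support.

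Now assume (ii) and (iii). Choose a new $B$ such that $|\phi|^2\ge n^{-1/2}$ on $|t|\le B$. A small constant will do for any density, and $B=c(\log n)^{1/a}$ will do for a density of index $a$. It suffices to consider kernels $L=K_H$ with $M_n(L)\le n^{-9/10}$. For these, (2.1) and Lemma 2.1 give
$$\int_{|t|\le B}|1-\hat L|^2\le Cn^{-2/5},\qquad\|L\|^2\le13n^{1/10}.$$

Let $g_b(t)=(b^2/4\pi)^{d/2}e^{-b^2|t|^2/4}$, and take $b=2\sqrt{\log n}/B$. For $|t|>B$ we have $g_b\le Cn^{-1/2}g_{b/\sqrt2}$. By (2.5), Parseval's formula and the Cauchy–Schwarz inequality, for large $n$,
$$P(|Y|\ge b\sqrt T)=\int(1-\hat L)g_b\le Cb^{d/2}n^{-1/5}+Cn^{-1/2}(1+b^{d/2}\|L\|)\le n^{-1/6}. \tag{4.2}$$

We next bound this probability from below. Write $\|L\|^2=\lambda^d$. The design $\lambda H$ has a kernel of norm one, and its associated variable is $T/\lambda^2$. Theorem 3.2 gives $E\exp(-x^{2\kappa}T/\lambda^2)\ge e^{-C_1x}$ for $x\ge2$. With $C_2=C_1+1$ it follows that
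$$P(T\le C_2\lambda^2x^{1-2\kappa})\ge e^{-C_1x}-e^{-C_2x}\ge\tfrac12e^{-C_1x}.$$
Take $x=(\log n)/(7C_2)$, and choose $y_n$ with $P(|Y|\ge y_n)=e^{-x}$. If $y_n\ge b\lambda\sqrt{C_2}\,x^{1/2-\kappa}$, independence gives $P(|Y|\ge b\sqrt T)\ge\frac12n^{-1/7}$. For large $n$ this contradicts (4.2). Therefore $\lambda\ge cBy_n(\log n)^{\kappa-1}$, and by Lemma 2.1
$$M_n(L)\ge\frac{\lambda^d}{13n}\ge\frac cn\big\{By_n(\log n)^{\kappa-1}\big\}^d. \tag{4.3}$$
Condition (ii) gives $y_n\ge c(\log n)^{1/p}$. The two choices of $B$ yield (a) and (b). ∎

**Theorem 4.2.** For a regular kernel the following are equivalent.

(a) $\sigma=0$.

(b) There is a constant $C$, depending only on $K$, such that $M_n^J\le CM_n^\circ$ for every square integrable density and every $n$.

(c) $M_n^J=O(1/n)$ for at least one square integrable density.

Under (i) alone, each of (b) and (c) implies that $P(|Y|\ge y)\le e^{-cy^2}$ for all large $y$.

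*Proof:* Let $\sigma=0$ and $B>0$. The kernel $L$ in (4.1) satisfies $|\hat L|\le C$ by Theorem 3.1. So (2.1) and Lemma 2.1 give, for every $f$ and $n$,
$$M_n(L)\le n^{-4}\|f\|^2+CA_n(B)\le(5+C)A_n(B). \tag{4.4}$$
Minimizing over $B$ and using Lemma 2.1 again gives (b). Next, (b) implies (c), because $M_n^\circ=O(1/n)$ when $\phi$ has compact support. Theorem 4.1(a) shows that (c) implies (a).

Under (i) alone, the last part of Theorem 3.2 gives (4.3) with $\kappa=1/2$ and constant $B$. Then (c) forces $y_n\le C\sqrt{\log n}$. Since $P(|Y|\ge y_n)$ is a fixed negative power of $n$, the tail bound follows. ∎

**Remarks:**

(1) The design in (4.4) has about $\log n$ bandwidths, and their ratios do not depend on $f$. For every compactly supported kernel one may use $h/2,h,2h,\dots,(m-1)h$. The weights then have total modulus at most $3$, however large $m$ is.

(2) Light tails are necessary for (b), but they are not sufficient. The normal and uniform kernels both satisfy (b), whereas a mixture of the two loses a factor of order $(\log n)^{d/2}$ at the densities in Theorem 4.1(b).

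## 5. Full Efficiency of the Jackknife Estimates

When $\sigma=0$, it remains to decide whether the loss disappears in the limit. We use the following condition.

(iv) For every $k$, as $r\downarrow0$, $P(|Y|\le r)$ equals a finite linear combination of real powers of $r$ plus $O(r^k)$.

This holds whenever $K$ is infinitely differentiable near the origin. It also holds for the triangular and tricube kernels and for all the kernels proportional to $\exp(-|x|^p)$. Regularity is not assumed in this section.

**Theorem 5.1.** Let $K$ satisfy (i) and (iv). Suppose that $\log|\phi(t)|\sim-c_0|t|^a$ as $|t|\to\infty$, where $c_0>0$ and $0<a<\infty$. If $K$ is a spherical normal density, then $M_n^J/M_n^*\to1$. Otherwise
$$\liminf_{n\to\infty}M_n^J/M_n^*>1 .$$

The first assertion is essentially known from the work cited in Section 1. The proof of the second uses zero-free entire functions, in the manner of Cramér (1936).

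*Proof:* Define $B_n$ by $2c_0B_n^a=\log n$, and let $0<\epsilon<1/2$. On the shell $\epsilon B_n\le|t|\le(1-\epsilon)B_n$ we have $|\phi|^2\to0$ and $n|\phi|^2\to\infty$ uniformly. The integral of $|\phi|^2$ over $|t|>(1+\epsilon)B_n$ is $o(1/n)$. Hence, by (2.2),
$$M_n^*\sim\inf_BA_n(B)\sim(2\pi)^{-d}v_dB_n^d/n. \tag{5.1}$$

Let $K$ be normal, and without loss of generality standard. Then $\hat K_H(t)=P(T>|t|^2/2)$ by (2.8). For $h_j^2=2(m+j/m)/B^2$ we have $T\to B^2/2$ in probability as $m\to\infty$. By (2.6) and dominated convergence, $\hat K_H\to1_{|t|\le B}$ in $L^2$. Thus
$$M_n^J\le\inf_BA_n(B), \tag{5.2}$$
which proves the first assertion.

Conversely, suppose that $M_n(L_n)/M_n^*\to1$ along a subsequence, where the $L_n$ are jackknife kernels. Put $\ell_n(t)=\hat L_n(B_nt)$. This is again the Fourier transform of a jackknife kernel; let $T_n$ be its associated variable. The bias term in (2.1), together with (5.1), shows that $\ell_n\to1$ in $L^2$ on each shell $\epsilon\le|t|\le1-\epsilon$. Lemma 2.1 and (5.1) give $\limsup\|\ell_n\|^2\le v_d$. Therefore
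$$\ell_n\to1_{|t|\le1}\quad\text{in }L^2 .$$
By (2.6), $ET_n^k\le k!C^k$. Passing to a further subsequence, $T_n$ converges in law to a variable $T\ge0$ with the same moment bounds. We take $T$ independent of $Y$.

The map $\ell\mapsto E\ell(\cdot/\sqrt\xi)$ is bounded on $L^2$, with norm at most $E\xi^{d/4}$. It sends $1_{|t|\le1}$ to $e^{-|t|^2}$. Since $\hat K$ is continuous and vanishes at infinity, passing to the limit in (2.4) gives
$$E\{\hat K(t/\sqrt T);\,T>0\}=e^{-|t|^2}$$
for almost all $t$, and then for all $t$ by continuity. At $t=0$ this says that $P(T>0)=1$. Hence
$$Y/\sqrt T\ \text{ has the law }N(0,2I). \tag{5.3}$$

It remains to show that $T$ is constant. Put $\Phi(z)=ET^{-z}$ and $\Psi(z)=E|Y|^{2z}$. By (5.3),
$$\Psi(z)\Phi(z)=4^z\,\Gamma(d/2+z)/\Gamma(d/2),\qquad\operatorname{Re}z>-d/2. \tag{5.4}$$
For real $z$ both factors on the left are positive, so both are finite. For $z\ge0$ we have $\Psi(z)\ge y_0^{2z}/2$, where $y_0$ is a median of $|Y|$. Thus (5.4) bounds $\Phi$ on the positive axis, and the moment bounds control it on the negative axis. It follows that $\Phi$ is entire, with
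$$|\Phi(z)|\le\Phi(\operatorname{Re}z)\le\exp\{C(1+|z|)\log(2+|z|)\}.$$
Its order is at most one.

With $G(r)=P(|Y|\le r)$, integration by parts gives
$$\Psi(z)=E\{|Y|^{2z};|Y|>1\}+G(1)-2z\int_0^1r^{2z-1}G(r)dr .$$
The first term is entire. By (iv), the last term continues meromorphically to the plane, with real poles only. So (5.4) holds at every nonreal $z$, where $\Psi$ is finite and the right side is nonzero. Hence $\Phi$ has no nonreal zeros. It is positive on the real axis, so it has no zeros at all.

By Hadamard's factorization theorem, $\Phi(z)=e^{\beta z}$ for some real $\beta$. Thus $T$ is constant, and (5.3) shows that $K$ is spherical normal. ∎

In particular, the Epanechnikov kernel, which is optimal among nonnegative kernels before jackknifing, is strictly worse than the normal kernel after optimal jackknifing at these densities.

## 6. Bounds Free of the Dimension

The constant in Theorem 4.2 may grow with $d$. For the usual radial kernels this is avoided by placing the bandwidths at the zeros of a Bessel function. Let $U$ be the uniform density on the unit ball. Every radially nonincreasing kernel on that ball has the form $K=EU_R$ for a random radius $0<R\le1$. Put $q=ER^{-d/2}$. For the uniform kernel $q=1$. For the Epanechnikov kernel $R$ has density $(d+2)r^{d+1}$, and $q=(2d+4)/(d+4)<2$.

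**Theorem 6.1.** There is an absolute constant $C_*$ such that, for every $d$, every kernel of this form with $q<\infty$, every square integrable density and every $n$,
$$M_n^J\le C_*q^2\inf_BA_n(B)\le12\,C_*q^2M_n^\circ .$$

*Proof:* Let $\nu=d/2-1$, and let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. Put
$$y(x)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x)=\prod_j(1-x^2/z_j^2).$$
Then $y''+(d-1)y'/x+y=0$, $\ \sum z_j^{-2}=1/(2d)$, and $\hat U(t)=-d\,y'(|t|)/|t|$. The differential equation shows that $y^2+y'^2$ is nonincreasing and that $x^{2d-2}(y^2+y'^2)$ is nondecreasing.

The weights of the design $H=(z_1,\dots,z_m)$ are $\pi_{jm}a_j$, where
$$a_j=-\frac2{z_jy'(z_j)},\qquad\pi_{jm}=\prod_{k>m}(1-z_j^2/z_k^2).$$
For $j\le m$ the factors $\pi_{jm}$ lie in $(0,1)$ and decrease in $j$, and each tends to one as $m\to\infty$. With $z_0=0$, on the shell $z_{k-1}<|x|<z_k$ we have
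$$U_H(x)=v_d^{-1}\sum_{k\le j\le m}\pi_{jm}a_jz_j^{-d}.$$
The terms alternate in sign. Their moduli decrease and are $O(z_j^{-2})$, because $z_j^{d-1}|y'(z_j)|$ is nondecreasing. So $|U_H|\le v_d^{-1}|a_k|z_k^{-d}$ on this shell, and $U_H$ converges almost everywhere to a limit $U_\infty$. The dominating function has squared norm at most
$$v_d^{-1}\sum_ka_k^2z_k^{-d}=(2\pi)^{-d}v_d\,\rho_d,\qquad\rho_d=4d^2\sum_k\frac1{z_k^4J_{\nu+1}(z_k)^2}.$$
The terms of this series are $O(k^{-3})$. Hence $U_H\to U_\infty$ in $L^2$, and $\|U_\infty\|^2\le(2\pi)^{-d}v_d\rho_d$.

For $r=|t|>0$, the Fourier transforms converge to the absolutely convergent series
$$\hat U_\infty(t)=\sum_ja_j\hat U(z_jt)=\sum_j\frac{2d}{z_j^2}\cdot\frac{y'(z_jr)}{r\,y'(z_j)}. \tag{6.1}$$
For $r\ge1$ we have $|y'(z_jr)|\le|y'(z_j)|$, so $|\hat U_\infty(t)|\le1$. For $r\le1$, use the Fourier–Bessel expansion $1=\sum a_jy(z_j|x|)$, which holds in $L^2$ of the unit ball. The average of $y(z_j|x|)$ over $|x|\le r$ is $\hat U(z_jt)$. Averaging the expansion therefore gives $\hat U_\infty(t)=1$.

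We now show that $\sup_d\rho_d<\infty$. It suffices to take $d\ge3$, so that $\nu\ge1/2$. For $x>\nu$,
$$J_\nu(x)^2+Y_\nu(x)^2\le\frac2{\pi\sqrt{x^2-\nu^2}},$$
where $Y_\nu$ is the Bessel function of the second kind (Watson, 1944, Section 13.74). The Wronskian identity $J_{\nu+1}(z_k)Y_\nu(z_k)=2/(\pi z_k)$ then gives
$$z_k^2J_{\nu+1}(z_k)^2\ge(2/\pi)\sqrt{z_k^2-\nu^2}.$$
The function $\sqrt xJ_\nu(x)$ is positive and increasing on $(0,\nu]$, and it solves $u''+\{1-(\nu^2-\frac14)/x^2\}u=0$. Sturm's comparison with $u''+u=0$ gives $z_k\ge\nu+(k-\frac12)\pi$. Since $z^{-2}(z^2-\nu^2)^{-1/2}$ is convex and decreasing on $(\nu,\infty)$,
$$\rho_d\le2d^2\int_\nu^\infty\frac{dz}{z^2\sqrt{z^2-\nu^2}}=\frac{2d^2}{\nu^2}\le72 .$$

Finally, by Minkowski's inequality $K_H=E(U_H)_R$ converges in $L^2$ to a kernel $K_\infty$ with $\|K_\infty\|\le q\|U_\infty\|$. Its Fourier transform $E\hat U_\infty(Rt)$ equals one on the unit ball and has modulus at most one elsewhere. Dividing the bandwidths by $B$ and using (2.1), we get $M_n^J\le\max(4,\rho_dq^2)A_n(B)$. Since $q\ge1$, Lemma 2.1 completes the proof. ∎

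**Remark:** For $d=1$ the bandwidths are in the ratios $1:3:5:\cdots$. By (6.1), $t\hat U_\infty(t)$ is the triangular wave equal to $t$ on $[-1,1]$. Hence
$$\int\hat U_\infty^2=\int_{-1}^1\frac{\pi^2u^2\,du}{4\sin^2(\pi u/2)}=4\log2 .$$
For the uniform kernel on the line and the densities of Theorem 5.1, it follows that
$$1<\liminf M_n^J/M_n^*\le\limsup M_n^J/M_n^*\le2\log2<1.39 .$$

**Corollary 6.2.** Let $f$ be the standard normal density on $\mathbb R^d$. Consider the least $n$ for which an error of at most $\|f\|^2/10$ is attainable, as $d\to\infty$.

(a) With kernels that are probability densities, $\log n\ge\frac d2\log d-O(d)$.

(b) With jackknives of the normal, uniform or Epanechnikov kernel, $\log n=\frac d2+O(\sqrt d)$.

(c) With arbitrary square integrable kernels, $\log n=\frac d2+O(\sqrt d)$ as well.

*Proof:* Here $|\phi|^2=e^{-|t|^2}$ and $\|f\|^2=(4\pi)^{-d/2}$. In (a), the bias term of (2.1) and the Cauchy–Schwarz inequality give $\int L(x)e^{-|x|^2/4}dx\ge1-10^{-1/2}$. So $L$ puts mass at least $1/2$ on $|x|\le3$, and $\|L\|^2\ge1/(4\cdot3^dv_d)$. Lemma 2.1 and Stirling's formula give the claim.

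Let $G$ be a gamma variable with mean and variance $d/2$. Then
$$\frac{A_n(B)}{\|f\|^2}=P(G>B^2)+\frac{B^d}{n\,\Gamma(d/2+1)}\le P(G>B^2)+\frac{e^{B^2}}n .$$
Take $B^2=d/2+C\sqrt d$ with a large absolute $C$. Chebyshev's inequality, (5.2) and Theorem 6.1 give the upper bounds in (b) and (c). By (2.2), $M_n^*\ge\frac12\|f\|^2P\{G\ge\log(n+1)\}$. An error of at most $\|f\|^2/10$ therefore requires $\log(n+1)\ge d/2-\sqrt d$, again by Chebyshev's inequality. ∎

## References

Ascoli, R. G. (2018). Limitations of Richardson extrapolation for kernel density estimation. arXiv:1812.08619.

Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102, 159–182.

Boas, R. P. (1954). *Entire Functions.* Academic Press, New York.

Bon, J.-L. and Păltănea, E. (1999). Ordering properties of convolutions of exponential random variables. *Lifetime Data Anal.* 5, 185–192.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 405–414.

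Davis, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* 5, 530–535.

Hansen, B. E. (2005). Exact mean integrated squared error of higher order kernel estimators. *Econometric Theory* 21, 1031–1057.

Jones, M. C. and Foster, P. J. (1993). Generalized jackknifing and higher order kernels. *J. Nonparametr. Statist.* 3, 81–94.

Mynbaev, K. and Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *J. Nonparametr. Statist.* 22, 219–235.

Rustagi, J. S. and Dynin, S. (undated). Bias reduction of kernel density estimates. The Ohio State University.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66, 524–533.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72, 420–423.

Wand, M. P. and Schucany, W. R. (1990). Gaussian-based kernels. *Canad. J. Statist.* 18, 197–204.

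Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* 34, 480–491.
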